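# A Short Proof of the Formula for Privacy Leakage under Temporal Correlations

Claude

*Autonomous unpublished manuscript*

**Abstract.** Differential Privacy (DP) limits what one release reveals about an individual. However, when the individual's data follow a Markov chain, releases at other times reveal more. Cao, Yoshikawa, Xiao and Xiong expressed this extra leakage as a linear-fractional program, and their main theorem gives its optimum in closed form. Their proof combines Dinkelbach's theorem with an auxiliary linear program, solved by a change of variables. In this paper, we prove the theorem in one paragraph, with no lemma and no cited result. The closed form says that the negative entries of a certain vector weigh exactly $e^\alpha$ times as much as its positive entries, and a single privacy constraint then gives the bound. We also prove that the hypothesis of the theorem can always be met, and we derive the supremum of the leakage over time.

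## I. Introduction

Statistics about people's movements are often published repeatedly, each time under differential privacy [3]. Since a person's present location is correlated with her previous one, old releases carry information about new data. Cao et al. [1] measured this effect for Markov correlations. Their algorithms rest on one result, [1, Theorem 4], which determines how much leakage can pass from one time point to the next.

The next example shows that an instance of this theorem can be checked by inspection.

**Example 1.** An adversary wants to know whether a user is now at location $a$ or $b$. The user's previous location has distribution $\mathbf q=(0.4,0.4,0.2)$ in the first case and $\mathbf d=(0.1,0.3,0.6)$ in the second. Let $x_j$ be the probability of the past releases given that the previous location was $j$. Suppose that the past leakage is $\log 6$, so that $x_{\max}\le 6x_{\min}$. Then the adversary's likelihood ratio $\mathbf{qx}/\mathbf{dx}$ is at most $2$, because

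$$\mathbf{qx}-2\,\mathbf{dx}=0.2x_1-0.2x_2-x_3\le 0.2\,x_{\max}-1.2\,x_{\min}\le 0 .$$

Equality holds when $\mathbf x$ is proportional to $(6,1,1)$.

The calculation works because the negative coefficients total $-1.2$, the positive one is $0.2$, and the ratio of their sizes is the factor $6$ in the constraint. This raises three questions.

- Does the same balance prove the theorem in general? (Section III-A)
- Can the balance always be reached? (Section III-B)
- How large can the leakage become over time? (Section IV)

### A. Contributions

First, we prove [1, Theorem 4] at full strength by the calculation in Example 1. If $\lambda$ is the claimed optimum and $\alpha$ is the past leakage, then

$$\mathbf{qx}-\lambda\,\mathbf{dx}\le h\,(x_{\max}-e^{\alpha}x_{\min})\le 0$$

for an explicit $h\ge0$. The complete proof is Appendix A, which uses no other result in this paper. The theorem is due to Cao et al., and the ingredients of the proof have precedents, credited in Section V. Our contribution is the direct argument.

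Second, we supply short proofs of two statements that appear in [1] without proof: the existence of the partition that the theorem requires, and the formula for the supremum of the leakage [1, Theorem 5].

## II. Preliminaries

### A. Privacy Leakage

We recall the model of [1]. Fix a user whose value at time $t$ is $l^t\in[n]=\{1,\dots,n\}$. The adversary knows the data of all other users, which we omit from the notation. At time $t$, a mechanism with fresh randomness publishes $r^t$. It is $\epsilon$-DP, so $\Pr(r^t\mid l^t=a)\le e^\epsilon\Pr(r^t\mid l^t=b)$ for all $a,b$ and $r^t$.

The values form a Markov chain, and the adversary knows the matrix $P$ with entries $P_{aj}=\Pr(l^{t-1}=j\mid l^t=a)$. Let $\mathbf q$ and $\mathbf d$ be rows $a$ and $b$ of $P$, and let $x_j=\Pr(r^1,\dots,r^{t-1}\mid l^{t-1}=j)$. Writing $\mathbf{qx}=\sum_jq_jx_j$, we have

$$\frac{\Pr(r^1,\dots,r^t\mid l^t=a)}{\Pr(r^1,\dots,r^t\mid l^t=b)}=\frac{\mathbf{qx}}{\mathbf{dx}}\cdot\frac{\Pr(r^t\mid l^t=a)}{\Pr(r^t\mid l^t=b)} .$$

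The *backward privacy leakage* at time $t$ is the supremum of the logarithm of this ratio. The second factor is at most $e^\epsilon$, so the task is to bound the first. *Forward privacy leakage* leads to the same task with time reversed.

### B. Problem Setting

Let $\mathbf q,\mathbf d\in\mathbb R^n$ be probability vectors, and let $\alpha\ge0$ bound the leakage at the previous time. The program to be solved is

$$\text{maximize }\ \frac{\mathbf{qx}}{\mathbf{dx}}\quad\text{subject to}\quad e^{-\alpha}\le\frac{x_j}{x_k}\le e^{\alpha},\quad 0<x_j<1\qquad(j,k\in[n]).\tag{1}$$

We write $x_{\max}$ and $x_{\min}$ for the largest and smallest entries of $\mathbf x$.

Let $\mathcal L(\alpha)$ be the logarithm of the largest optimum of (1) over all ordered pairs of rows of $P$. Cao et al. track the leakage by the recursion

$$\alpha_0=0,\qquad \alpha_t=\mathcal L(\alpha_{t-1})+\epsilon .\tag{2}$$

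Our statements concern (1) and (2). For a particular mechanism, $\alpha_t$ is an upper bound on the leakage, since the mechanism need not produce the worst feasible $\mathbf x$.

## III. Calculating the Leakage

### A. Solving the Program

For a set $S\subseteq[n]$, put

$$q=\sum_{j\in S}q_j,\qquad d=\sum_{j\in S}d_j,\qquad \lambda=\frac{q(e^\alpha-1)+1}{d(e^\alpha-1)+1}.\tag{3}$$

In the notation of [1], $S$ indexes $\mathbf q^+$ and $\mathbf d^+$, and its complement indexes $\mathbf q^-$ and $\mathbf d^-$.

**Theorem 1** (Cao et al. [1, Theorem 4])**.** *Suppose that*

$$q_j\ge\lambda d_j\ \text{ for all } j\in S,\qquad q_k\le\lambda d_k\ \text{ for all } k\notin S.\tag{4}$$

*Then the maximum in (1) is attained and equals $\lambda$.*

*Proof.* See Appendix A. ∎

The hypotheses in [1] are $q_j/d_j>\lambda$ on $S$ and $q_k/d_k\le\lambda$ off $S$, and they imply (4). The form (4) also allows ties in $S$ and needs no convention for zero entries of $\mathbf d$.

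### B. Finding the Partition

To apply Theorem 1 we need a suitable $S$. It comes from an equation in one variable. For $\gamma\ge1$, let

$$H(\gamma)=\sum_j\max\{q_j-\gamma d_j,\,0\},$$

which is known as the hockey-stick divergence of $\mathbf q$ from $\mathbf d$.

**Corollary 1.** *The maximum in (1) is the unique solution $\gamma\ge1$ of*

$$\gamma-1=(e^\alpha-1)H(\gamma).\tag{5}$$

*For this solution, the set $S=\{j:q_j>\gamma d_j\}$ has $\lambda=\gamma$ and satisfies (4).*

*Proof.* See Appendix B. ∎

Since $\gamma\ge1$, every $j$ in this set has $q_j>d_j$, as stated in [1, Corollary 2].

For an arbitrary $S$, the number $\lambda$ in (3) is the value of the objective at a feasible vector, namely a small multiple of the vector equal to $e^\alpha$ on $S$ and $1$ elsewhere. By Corollary 1, one of these values is the maximum. Let $\mathcal P$ be the finite set of pairs $(q,d)$ obtained from all ordered pairs of rows of $P$ and all $S\subseteq[n]$. We recover the formula used in [1]:

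$$\mathcal L(\alpha)=\max_{(q,d)\in\mathcal P}\ \log\frac{q(e^\alpha-1)+1}{d(e^\alpha-1)+1}.\tag{6}$$

### C. Discussion

We make two observations about what has been simplified.

First, the proof in [1] has three stages. It invokes Dinkelbach's theorem [4] to pass to a linear objective. It then solves that linear program through a separate lemma, which divides by the smallest variable to turn the constraints into a box. Finally, it substitutes the solution and expands to check that the value is zero. We keep only the elementary step of comparing $\mathbf{qx}$ with $\lambda\,\mathbf{dx}$. There is no second optimization problem and no change of variables. For each $\mathbf x$, the upper bound uses just one of the ratio constraints.

Second, the argument explains the formula. Expression (3) is the value of $\lambda$ at which the negative and positive masses of $\mathbf q-\lambda\mathbf d$ are in the ratio $e^\alpha:1$. This one fact gives both the upper bound and the vector that attains it. Written without reference to $S$, it is Equation (5), and so it gives the partition too.

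## IV. Bounding the Leakage over Time

We now turn to the growth of the sequence (2). For $\epsilon>0$ and $q,d\in[0,1]$, define

$$u(q,d)=\begin{cases}\dfrac{d+qe^\epsilon-1+\sqrt{(d+qe^\epsilon-1)^2+4d(1-q)e^\epsilon}}{2d}& d>0,\\[2ex] \dfrac{(1-q)e^\epsilon}{1-qe^\epsilon}& d=0,\ qe^\epsilon<1,\\[2ex] \infty& d=0,\ qe^\epsilon\ge1.\end{cases}$$

**Theorem 2** (cf. [1, Theorem 5])**.** *The sequence (2) is nondecreasing, and its limit is*

$$\alpha_\infty=\max_{(q,d)\in\mathcal P}\log u(q,d).$$

*If $\alpha_\infty$ is finite, then $\alpha_\infty=\log u(q,d)$ for every pair that attains the maximum in (6) at $\alpha=\alpha_\infty$.*

*Proof.* See Appendix C. ∎

The last sentence is the form used in [1]. Taking a maximum over $\mathcal P$ removes the need to know the maximizing pair beforehand. The boundary case $d=0$, $qe^\epsilon=1$ is listed in [1] under the second formula, but the denominator vanishes there and the sequence is unbounded.

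## V. Related Work

Cao et al. [1] introduced program (1) for temporal correlations and proved Theorem 1. Their journal version [2] adds faster algorithms based on precomputation. Jayawardana et al. [5] arrived at the same ratio for correlated attributes under local DP. They maximize it over subsets and prove that a greedy rule finds the best one. Our proof of Theorem 1 needs neither a reduction to subsets nor an ordering of the indices.

The threshold shape of the optimizer is familiar in other fields. DeRobertis and Hartigan [8] computed extreme expectations over intervals of measures. Neely [9] justified a greedy rule for linear-fractional programs by changing one coordinate at a time. Zhao et al. [10] and Kallus and Zhou [11] obtained threshold solutions in causal sensitivity analysis, where such programs are converted to linear ones by the Charnes–Cooper transformation. Likelihood vectors with two values in the ratio $e^\alpha$ also underlie the staircase mechanisms of Kairouz et al. [12].

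Each step of our proof has a precedent. Subtracting $\lambda$ times the denominator is the standard device of fractional programming [4]. Bounding a signed sum by its positive mass times $x_{\max}$, minus its negative mass times $x_{\min}$, is the classical estimate behind the Markov–Dobrushin ergodicity coefficient [7], where the two masses are equal.

The closest idea is due to Balle et al. [6], in the proof of part (2) of their Theorem 1 on privacy amplification by post-processing. In our notation, they write $\mathbf q-\gamma\mathbf d=H(\gamma)(\mu-\beta\nu)$ with probability vectors $\mu,\nu$ and $\beta=1+(\gamma-1)/H(\gamma)$. Our balance of masses is the case $\beta=e^\alpha$. Their inequality, recently used by Nuradha et al. [13], can be adapted to give the upper bound in Theorem 1. They derive it by constructing overlapping mixtures and applying the joint convexity of the hockey-stick divergence, and we need neither step. We have not seen Theorem 1 proved directly from this balance.

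## VI. Conclusions

The formula of Cao et al. follows from summing the positive and negative entries of $\mathbf q-\lambda\mathbf d$ and applying one privacy constraint. The existence of the optimal partition and the long-run leakage then reduce to equations in one variable. It would be interesting to find an equally direct argument when the bound on $x_j/x_k$ depends on the pair $(j,k)$.

## Appendix A: Proof of Theorem 1

Let $w_j=q_j-\lambda d_j$ and $h=q-\lambda d$. Clearing the denominator in (3) gives $\lambda-1=(e^\alpha-1)h$. By (4), the $w_j$ with $j\in S$ are nonnegative, and their sum is $h\ge 0$. The others are nonpositive, and their sum is $(1-\lambda)-h=-e^\alpha h$. Hence every feasible $\mathbf x$ satisfies

$$\mathbf{qx}-\lambda\,\mathbf{dx}=\sum_jw_jx_j\ \le\ h\,x_{\max}-e^\alpha h\,x_{\min}\ \le\ 0 .$$

For $0<m<e^{-\alpha}$, the vector equal to $e^\alpha m$ on $S$ and $m$ elsewhere is feasible, and for it the sum is $he^\alpha m-e^\alpha hm=0$. Dividing by $\mathbf{dx}>0$ proves the theorem. ∎

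## Appendix B: Proof of Corollary 1

The function $H$ is continuous and nonincreasing, with values in $[0,1]$. So $g(\gamma)=\gamma-1-(e^\alpha-1)H(\gamma)$ is continuous and strictly increasing on $[1,\infty)$, and $g(1)\le0\le g(e^\alpha)$. Thus (5) has exactly one solution $\gamma\ge1$.

For $S=\{j:q_j>\gamma d_j\}$ we have $H(\gamma)=q-\gamma d$, so (5) reads $\gamma-1=(e^\alpha-1)(q-\gamma d)$. Solving for $\gamma$ gives the number $\lambda$ in (3). Condition (4) now holds by the choice of $S$, and Theorem 1 applies. ∎

## Appendix C: Proof of Theorem 2

The function $\mathcal L$ is nondecreasing, because the feasible set of (1) grows with $\alpha$. By (6), it is continuous and $\mathcal L(0)=0$. Since $\alpha_1=\epsilon>\alpha_0$, induction shows that the sequence (2) is nondecreasing.

If $\beta\ge0$ satisfies

$$\mathcal L(\beta)+\epsilon\le\beta,\tag{7}$$

then $\alpha_t\le\beta$ for all $t$, again by induction. If $\alpha_\infty$ is finite, it satisfies (7) with equality, by continuity. Therefore $\alpha_\infty$ is the least solution $\beta\ge0$ of (7), and it is infinite if there is none.

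Put $z=e^\beta\ge1$. By (6), Inequality (7) holds exactly when every $(q,d)\in\mathcal P$ satisfies $e^\epsilon\big(q(z-1)+1\big)\le z\big(d(z-1)+1\big)$, that is,

$$p_{q,d}(z):=dz^2-(d+qe^\epsilon-1)z-(1-q)e^\epsilon\ \ge\ 0 .$$

We have $p_{q,d}(1)=1-e^\epsilon<0$, and there are three cases.

- If $d>0$, then $1$ lies strictly between the two roots of $p_{q,d}$, and the larger root is $u(q,d)$.
- If $d=0$ and $qe^\epsilon<1$, then $p_{q,d}$ is affine and increasing, with root $u(q,d)>1$.
- If $d=0$ and $qe^\epsilon\ge1$, then $p_{q,d}$ is nonincreasing, so it is negative for all $z\ge1$.

In each case, for $z\ge1$, we have $p_{q,d}(z)\ge0$ if and only if $z\ge u(q,d)$. This gives the formula for $\alpha_\infty$.

Finally, suppose that $\alpha_\infty$ is finite and that $(q,d)$ attains the maximum in (6) at $\alpha_\infty$. Equality in (7) gives $p_{q,d}(e^{\alpha_\infty})=0$. The only root of $p_{q,d}$ in $[1,\infty)$ is $u(q,d)$, so $\alpha_\infty=\log u(q,d)$. ∎
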